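# On the Stability of Proximal Gradient Algorithms Driven by a Persistent Gibbs Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell^1$-penalized likelihood of a Potts model can be maximized by a proximal gradient algorithm whose gradients come from a single Gibbs chain that is never restarted. The sampler loses its ergodicity as the parameter grows, so the available guarantees either truncate the iterates or require step sizes $b/n$ with $b$ small. We show that a condition on the data can replace both restrictions. For the Ising model, if the inverse of the empirical correlation matrix is strictly diagonally dominant, the untruncated algorithm converges almost surely, from every initial value and for every penalty level. The same holds for any number of colours with a weighted form of dominance, and the dominance threshold is sharp. The proof uses no mixing estimate at large parameter values and also gives a non-asymptotic bound with polynomial constants. For $N$ observations of a network with $p$ nodes whose population matrix satisfies the condition, a penalty of order $\sqrt{\log p/N}$ ensures convergence, even when $N\ll p$.

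**Keywords:** Stochastic proximal gradient; Persistent contrastive divergence; Stability of stochastic approximation; Potts model; Diagonal dominance.

## 1. Introduction

We consider the estimation of a Potts model with $p\ge2$ nodes and $M\ge2$ colours:
$$
\textbf{(P)}\qquad \min_{\theta\in\mathcal S}F(\theta),\qquad F=f+g,\quad f(\theta)=\log\sum_{x\in\mathsf X}e^{\langle\theta,S(x)-C\rangle},\quad g(\theta)=\lambda\|\theta\|_1 .
$$
Here $\lambda\ge0$ and $\mathsf X=\{1,\dots,M\}^p$. The matrices $S(x)$ and $C$ are
$$
S_{ij}(x)=\mathbf 1\{x_i=x_j\}-\frac1M\quad(1\le i,j\le p),\qquad C=\frac1N\sum_{l=1}^NS(x^{(l)}),
$$
where $x^{(1)},\dots,x^{(N)}$ are the observations. For $M=2$, $2C$ is the matrix of empirical spin correlations.

The space $\mathcal S$ of symmetric $p\times p$ matrices with zero diagonal has dimension $d=p(p-1)/2$. We write $\langle\theta,B\rangle=\sum_{i<j}\theta_{ij}B_{ij}$, $\|\theta\|^2=\langle\theta,\theta\rangle$ and $\|\theta\|_1=\sum_{i<j}|\theta_{ij}|$. Let $\pi_\theta(x)\propto e^{\langle\theta,S(x)\rangle}$. The function $f$ is strictly convex, and its gradient $\pi_\theta(S)-C$ is $d$-Lipschitz. The expectation $\pi_\theta(S)$ is estimated with a Gibbs kernel $P_\theta$.

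**H1.** A transition of $P_\theta$ draws a list of nodes of bounded length from a fixed distribution. It then resamples these nodes in turn from their full conditionals under $\pi_\theta$. Every node has a positive probability of being listed.

Both random and systematic scans satisfy H1.

**Algorithm 1.** Given $(\theta_n,X_n)$, draw a path $X_{n+1}^{(1)},\dots,X_{n+1}^{(m_{n+1})}$ of $P_{\theta_n}$ from $X_{n+1}^{(0)}=X_n$. Let $X_{n+1}$ be its last state and $\bar S_{n+1}$ the average of $S$ along it. Set
$$
\theta_{n+1}=\operatorname{Prox}_{\gamma_{n+1},g}\big(\theta_n+\gamma_{n+1}(C-\bar S_{n+1})\big).
$$

The proximal map is soft thresholding, so
$$
\theta_{n+1}-\theta_n=\gamma_{n+1}(C-\bar S_{n+1}-\lambda\zeta_{n+1}),\qquad \zeta_{n+1}\in\partial\|\cdot\|_1(\theta_{n+1}).\tag{1}
$$
For $\lambda=0$ this is the algorithm of Younes (1988), also called persistent contrastive divergence (Tieleman, 2008). The penalized version is studied by Atchadé, Fort and Moulines (2017), hereafter AFM, under two kinds of schedule.

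**H2.** The steps are positive, $\gamma_n\le1/d$ for all large $n$, and $\sum_n\gamma_n=\infty$. In addition, one of the following holds:

- (a) $m_n$ is constant, $\sum_n\gamma_n^2<\infty$ and $\sum_n|\gamma_{n+1}-\gamma_n|<\infty$;
- (b) $\sum_n\gamma_n/m_n<\infty$.

We use the following special case of their Theorems 4(i) and 6(i), applied from the time after which $\gamma_n\le1/d$.

**Theorem A (AFM).** *Let $f$ be a convex function on a Euclidean space, with $d$-Lipschitz gradient $\nabla f(\theta)=\pi_\theta(H)$. Here $H$ is a function on a finite set, and $\pi_\theta$ is invariant for an irreducible aperiodic kernel $P_\theta$ that is smooth in $\theta$. Let $g\ge0$ be convex, with a compact domain on which it is Lipschitz. Under H2, the proximal gradient iterates based on the batch averages of $H$ converge almost surely to a minimizer of $f+g$.*

To apply this to (P), AFM note that a solution satisfies $\lambda\|\theta_\star\|_1\le p\log M$. They then restrict $g$ to the box $\max_{ij}|\theta_{ij}|\le p\log M/\lambda$. This preserves the solution but modifies the algorithm, and it gives no box when $\lambda=0$. We ask: **for which data sets is the box unnecessary?** Coercivity of $g$ does not settle the question. The penalty pulls each coordinate back with force $\lambda$, whereas a chain that has not mixed makes errors of order one.

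Earlier work deals with this difficulty mostly through the design of the algorithm. Younes (1988, 1999) obtains convergence without truncation for $\gamma_n=b/n$ with $b$ small, and the second paper shows that Markovian stochastic approximation can diverge when ergodicity degenerates. Andrieu, Moulines and Priouret (2005) and Andrieu and Vihola (2014) use growing truncation sets. Domke (2015) projects on parameters for which the sampler mixes rapidly.

Stability of unmodified recursions has been obtained from joint drift conditions (Andrieu, Tadić and Vihola, 2015) and for the Wang–Landau algorithm, whose statistics are the indicators of a partition (Fort et al., 2015). Valsecchi Oliva, Akyildiz and Duncan (2025) analyse a diffusion version of persistent contrastive divergence. We know of no earlier result that covers Algorithm 1 on a class of dependent networks of arbitrary size with, say, $\gamma_n\propto n^{-0.7}$ and a fixed batch.

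Our answer involves the following index. Write $a^\pm=\max(\pm a,0)$. For $C$ invertible and $A=C^{-1}$, put
$$
\rho(C)=\max_i\frac1{A_{ii}}\sum_{j\ne i}\big(A_{ij}^-+(M-1)A_{ij}^+\big).\tag{2}
$$
When $M=2$, this is the largest $\ell^1$-norm of the coefficients in the least squares regression of one spin on the others.

We prove that Algorithm 1 converges whenever $\rho(C)<1$ (Corollary 3), and that $1$ cannot be replaced by a larger number (Theorem 4). The corollary follows from Theorem 2, whose hypothesis uses the penalty and allows $C$ to be singular. Theorem 5 gives a non-asymptotic bound. Section 3 verifies the hypotheses for several classes of networks, some of them at arbitrarily low temperature. Section 4 contains the proofs.

## 2. Convergence without truncation

### 2.1 A stability criterion

For $\theta\in\mathcal S$, $x\in\mathsf X$ and a colour $c$, define
$$
h_i(c)=\sum_j\theta_{ij}\Big(\mathbf 1\{x_j=c\}-\frac1M\Big),\qquad H_i=\max_ch_i(c),\qquad U(\theta,x)=\sum_i\big(H_i-h_i(x_i)\big).
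$$
Giving node $i$ the colour $c$ changes $\langle\theta,S(x)\rangle$ by $h_i(c)-h_i(x_i)$. Hence $U\ge0$, and $U$ vanishes exactly at the local modes of $\pi_\theta$. Since $\sum_ch_i(c)=0$,
$$
H_i\ge0,\qquad -(M-1)H_i\le h_i(c)\le H_i.\tag{3}
$$

For large $\theta$ the sampler may never find a global mode in the time available, but it does find local ones. We therefore seek a function of $\theta$ that decreases whenever the chain is at any local mode. For a symmetric matrix $A$, set
$$
\delta_i=A_{ii}-\sum_{j\ne i}\big(A_{ij}^-+(M-1)A_{ij}^+\big),\qquad \delta=\min_i\delta_i .
$$

**H3.** There exist a symmetric matrix $A$ with $\delta>0$ and a number $\kappa\in[0,1)$ such that
$$
|(AC+CA)_{ij}|\le\kappa\lambda(\delta_i+\delta_j)\qquad\text{for all }i\ne j.
$$

For given $\kappa$, checking H3 is a linear feasibility problem. The condition is homogeneous in $A$, and we normalize $\max_iA_{ii}=1$. The eigenvalues of $A$ then lie in $(0,2]$. Put
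$$
Q(\theta)=\tfrac12\operatorname{tr}(\theta A\theta).
$$

**Lemma 1.** *Assume H3. For all $\theta\in\mathcal S$, $x\in\mathsf X$ and $\zeta\in\partial\|\cdot\|_1(\theta)$,*
$$
\langle\nabla Q(\theta),C-S(x)-\lambda\zeta\rangle\le U(\theta,x)-\delta\sum_iH_i-2(1-\kappa)\delta\lambda\|\theta\|_1 .
$$

*Proof.* See Section 4.2.

**Theorem 2.** *Assume H1–H3. Then $F$ has a unique minimizer $\theta_\star$. For every $(\theta_0,X_0)$, the iterates of Algorithm 1 converge to $\theta_\star$ almost surely.*

*Proof.* See Section 4.3.

If $\rho(C)<1$, then H3 holds with $A$ proportional to $C^{-1}$ and $\kappa=0$.

**Corollary 3.** *Assume H1, H2 and $\rho(C)<1$. Then the conclusion of Theorem 2 holds for every $\lambda\ge0$.*

The choice $A=I$ corresponds to the Euclidean norm, which is the usual tool for herding (Welling, 2009; Gelfand et al., 2010). It satisfies H3 only if $\lambda\ge\max_{i\ne j}|C_{ij}|$, in which case $\theta_\star=0$. Adapting the quadratic form to the data is what allows non-trivial solutions.

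H3 also has a probabilistic meaning. Consider the process in which node $i$ receives colour $c$ at rate
$$
\frac{A_{ii}}M-\sum_{j\ne i}A_{ij}\Big(\mathbf 1\{x_j=c\}-\frac1M\Big)\ \ge\ \frac{\delta_i}M .
$$
This is a signed version of the noisy voter model (Granovsky and Madras, 1995), and its generator maps $S_{ij}$ to $-(AS+SA)_{ij}$ for $i\neq j$. For $\lambda=0$, H3 thus says that the data have the stationary pair correlations of such a process. The process plays no part in the algorithm. A related use of linear closure, with Laplace eigenfunctions and a uniform target, appears in Benaïm and Gauthier (2017).

### 2.2 Sharpness of the threshold

Write $t_n=\gamma_1+\dots+\gamma_n$. The next result concerns schedules such that
$$
\sum_nm_{n+1}e^{-ct_n}<\infty\qquad\text{for every }c>0.\tag{4}
$$
Examples are a fixed batch with $\gamma_n\propto n^{-a}$, $1/2<a<1$, and a fixed step with a polynomially growing batch.

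**Theorem 4.** *Let $M\ge2$, $p=206$, $\lambda=0$ and $\varepsilon>0$. There is a data set with the following properties.*

1. *$\rho(C)<1+\varepsilon$, and $F$ has a unique minimizer.*
2. *Under H1, H2 and (4), there is an initial value $(\theta_0,X_0)$ from which $\|\theta_n\|\to\infty$ with positive probability.*

*Proof.* See Section 4.4.

This shows that the constant in Corollary 3 is optimal. It does not say that every data set with $\rho(C)>1$ is unstable.

### 2.3 A non-asymptotic bound

The next bound holds for any constant step size, with only one node resampled per iteration.

**Theorem 5.** *Assume H3 and $0<\lambda\le1$. Let $P_\theta$ resample one uniformly chosen node, and let $m_n=1$ and $\gamma_n=\gamma>0$. For all $n\ge1$,*
$$
\frac1n\sum_{k=1}^n\mathbb E\big[\lambda\|\theta_k\|_1\big]\le\frac1{2(1-\kappa)\delta}\Big(p\log M+\gamma p^3+\frac{2\|\theta_0\|^2}{n\gamma}+\frac{p\|\theta_0\|_1}n\Big).
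$$

*Proof.* See Section 4.5.

The leading term is the bound $p\log M$ from which AFM derive their box. Under H3, the iterates satisfy that bound on average, up to a constant factor, without being constrained to do so. Theorem 5 controls the size of the iterates only; we do not claim a polynomial rate for $F(\theta_n)-\min F$.

## 3. Application to high-dimensional networks

Suppose that the observations are i.i.d. from $\pi_{\theta^\circ}$, and let $\Sigma=\pi_{\theta^\circ}(S)$. This matrix is positive definite.

**Proposition 6.** *Each of the following conditions implies $\rho(\Sigma)<1$.*

1. *$\max_i\sum_j|\theta^\circ_{ij}|\le1/2$. In this case $\rho(\Sigma)\le\sqrt e/2$, for all $p$ and $M$.*
2. *The graph of $\theta^\circ$ is a forest, either $M=2$ or $\theta^\circ$ has non-negative entries, and*
$$
\max_i\sum_j\frac{|\tau_{ij}|}{1+|\tau_{ij}|}<1,\qquad\text{where }\tau_{ij}=\frac{e^{\theta^\circ_{ij}}-1}{e^{\theta^\circ_{ij}}+M-1}.
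$$
3. *$\Sigma$ has non-negative entries and $\Sigma_{ij}\ge\min(\Sigma_{ik},\Sigma_{kj})$ for all $i,j,k$.*

*Proof.* See Section 4.6.

The inequality in (2) of the proposition holds on a path at every temperature. For an Ising model with constant coupling on a tree of maximal degree $D$, it reads $(D-1)|\tau|<1$, which matches the uniqueness threshold of the $D$-regular tree. The third condition describes hierarchical correlations. It includes the ferromagnetic mean-field Potts model at every temperature, so the criterion does not require rapid mixing even at $\theta^\circ$.

When $N(M-1)<p$, the matrix $C$ is singular and Corollary 3 does not apply. The penalty then compensates for the sampling error, and the order needed is the one that AFM use in their experiments.

**Theorem 7.** *Assume H1, H2, $\rho(\Sigma)<1$ and*
$$
\lambda\ge\frac5{1-\rho(\Sigma)}\sqrt{\frac{\log p}N}.
$$
*With probability at least $1-2/p$, the sample is such that Algorithm 1 converges almost surely to the solution of (P) from every initial value.*

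*Proof.* See Section 4.6.

Our results concern the model without external fields. We leave the extension to non-zero fields open.

## 4. Proofs

Throughout, $K$ denotes a finite deterministic constant that may change from line to line. Set $w_n=\gamma_n/m_n$. Both cases of H2 give
$$
w_n\to0,\qquad\sum_n\gamma_nw_n<\infty,\qquad\sum_n|w_{n+1}-w_n|<\infty.\tag{5}
$$
By (1), $\|\theta_{n+1}-\theta_n\|\le K\gamma_{n+1}$. Under H1, each entry of $P_\theta$ is a finite sum of products of softmax probabilities, so $\theta\mapsto P_\theta$ is Lipschitz on all of $\mathcal S$.

### 4.1 Preliminary lemmas

The first lemma is the classical decomposition of Markovian noise (Benveniste, Métivier and Priouret, 1990), which AFM also use.

**Lemma 8.** *Assume H1 and H2. Let $G_\theta(x)$ be real valued, bounded, and Lipschitz in $\theta\in\mathcal S$. Then the series*
$$
\sum_nw_{n+1}\sum_{j=1}^{m_{n+1}}\big(G_{\theta_n}-P_{\theta_n}G_{\theta_n}\big)(X_{n+1}^{(j)})
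$$
*converges almost surely.*

*Proof.* The function $\psi_\theta=P_\theta G_\theta$ is bounded and Lipschitz. The inner sum equals
$$
\sum_{j}\big(G_{\theta_n}(X_{n+1}^{(j)})-\psi_{\theta_n}(X_{n+1}^{(j-1)})\big)+\psi_{\theta_n}(X_n)-\psi_{\theta_n}(X_{n+1}).
$$
After weighting by $w_{n+1}$, the sums over $j$ are martingale increments. Their variances add up to at most $K\sum_nw_n^2m_n=K\sum_n\gamma_nw_n<\infty$. The remaining series converges by summation by parts and (5), since
$$
|w_{n+1}\psi_{\theta_n}-w_n\psi_{\theta_{n-1}}|\le K\big(|w_{n+1}-w_n|+w_n\gamma_n\big).\qquad\blacksquare
$$

The second lemma replaces uniform ergodicity. Drawing conclusions from approximate invariance before a chain has mixed is also the approach of Liu et al. (2024). Put
$$
\varphi_\theta(x)=\frac{U(\theta,x)}{1+\|\theta\|}.
$$
Since $U(\cdot,x)$ is Lipschitz and positively homogeneous, $\varphi$ is bounded and Lipschitz in $\theta$.

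**Lemma 9.** *Under H1,*
$$
\lim_{k\to\infty}\ \sup_{\|\theta\|\ge k}\ \max_x\ \frac1k\sum_{l=0}^{k-1}P_\theta^l\varphi_\theta(x)=0.
$$

*Proof.* Take any $\theta^k$ with $\|\theta^k\|\ge k$ and any $x^k\in\mathsf X$. Let $\mu_k=k^{-1}\sum_{l<k}P^l_{\theta^k}(x^k,\cdot)$. It suffices to show $\mu_k(\varphi_{\theta^k})\to0$ along subsequences on which $\mu_k\to\mu$ and all the limits
$$
\Delta(x,y)=\lim_k\langle\theta^k,S(y)-S(x)\rangle\in[-\infty,\infty]
$$
exist.

Along such a subsequence, the update of node $i$ converges to a limiting update. It moves $x$ to a recolouring $y$ of that node with probability $1/\sum_{y'}e^{\Delta(y,y')}$, where $y'$ ranges over all $M$ recolourings. Hence $P_{\theta^k}$ converges to a kernel $P_\infty$. Since $\|\mu_kP_{\theta^k}-\mu_k\|_1\le2/k$, we have $\mu P_\infty=\mu$.

Let $r(x)=\#\{z:\Delta(z,x)=+\infty\}$. Then $r(y)\ge r(x)$ if $\Delta(x,y)>-\infty$, and $r(y)>r(x)$ if $\Delta(x,y)=+\infty$. In particular, limiting updates never decrease $r$.

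Call node $i$ unstable at $x$ if one of its recolourings $y'$ has $\Delta(x,y')=+\infty$. The limiting update of an unstable node strictly increases $r$. The limiting update of any other node leaves $x$ unchanged with positive probability. If $x$ has an unstable node, then with positive probability the list contains one and the chain stays at $x$ until the first such node is reached. Thus $P_\infty r(x)>r(x)$.

Since $P_\infty r\ge r$ everywhere and $\mu$ is invariant, $\mu$ charges no state with an unstable node. At all other states $U(\theta^k,x)$ stays bounded, so $\varphi_{\theta^k}(x)\to0$. As $\varphi$ is bounded, $\mu_k(\varphi_{\theta^k})\to0$. $\blacksquare$

### 4.2 Proof of Lemma 1

For $E\in\mathcal S$ we have $\langle\nabla Q(\theta),E\rangle=\operatorname{tr}(A\theta E)$. The matrices $C$ and $S(x)$ have the same diagonal, so $E=C-S(x)-\lambda\zeta$ belongs to $\mathcal S$. We bound the three traces separately.

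By H3,
$$
\operatorname{tr}(A\theta C)=\sum_{i<j}\theta_{ij}(AC+CA)_{ij}\le\kappa\lambda\sum_{i<j}(\delta_i+\delta_j)|\theta_{ij}|.
$$
Next, $(\theta S(x))_{ik}=h_i(x_k)$ for all $i,k$. By (3) and $0<A_{ii}\le1$,
$$
\operatorname{tr}(A\theta S(x))=\sum_i\Big(A_{ii}h_i(x_i)+\sum_{k\ne i}A_{ik}h_i(x_k)\Big)\ge\sum_i\delta_iH_i-U(\theta,x).
$$
Finally, $\theta_{ij}\zeta_{ij}=|\theta_{ij}|$ and $|\zeta_{jk}|\le1$. Therefore
$$
\operatorname{tr}(A\theta\zeta)=\sum_{i,j}\theta_{ij}\sum_kA_{ik}\zeta_{jk}\ge\sum_{i,j}|\theta_{ij}|\Big(A_{ii}-\sum_{k\ne i}|A_{ik}|\Big)\ge\sum_{i<j}(\delta_i+\delta_j)|\theta_{ij}|.
$$
Combining the three inequalities proves the lemma. $\blacksquare$

### 4.3 Proof of Theorem 2

When $\lambda=0$, Lemma 1 gives no strict decrease at states where all the $H_i$ vanish. A cubic correction removes this degeneracy.

**Lemma 10.** *Assume H3. There are constants $c_0,K_0>0$ and a function $W$, positively homogeneous of degree one and smooth and positive on $\mathcal S\setminus\{0\}$, such that*
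$$
\langle\nabla W(\theta),C-S(x)-\lambda\zeta\rangle\le-c_0+K_0\frac{U(\theta,x)}{\|\theta\|}\tag{6}
$$
*for all $\theta\ne0$, $x\in\mathsf X$ and $\zeta\in\partial\|\cdot\|_1(\theta)$.*

*Proof.* If $\lambda>0$, take $W=Q^{1/2}$ and apply Lemma 1.

Let $\lambda=0$. Then $AC+CA$ is diagonal. Since $|C_{ik}|\le C_{ii}=1-1/M$, its diagonal entries are at least $2(1-1/M)\delta>0$. If $Cz=0$, then $z^\top(AC+CA)z=0$, so $z=0$. Each $S(x)$ is a Gram matrix, and hence $C$ is positive definite.

Put $\Phi(\theta)=Q(\theta)^{3/2}-\eta\operatorname{tr}(\theta^3)$ with $\eta>0$. By (3),
$$
\operatorname{tr}(\theta S(x)\theta)=\sum_{i,k}\theta_{ik}h_i(x_k)\le(M-1)\|\theta\|_1\sum_iH_i.
$$
Together with Lemma 1, this gives
$$
\langle\nabla\Phi(\theta),C-S(x)\rangle\le\tfrac32Q^{1/2}U-\Big(\tfrac32\delta Q^{1/2}-3\eta(M-1)\|\theta\|_1\Big)\sum_iH_i-3\eta\operatorname{tr}(\theta C\theta).
$$
The function $Q^{1/2}$ is a norm. For $\eta$ small, the bracket is therefore non-negative and $\Phi$ is comparable to $\|\theta\|^3$. Also $\operatorname{tr}(\theta C\theta)$ is comparable to $\|\theta\|^2$. Take $W=\Phi^{1/3}$. $\blacksquare$

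*Existence of the minimizer.* For $\lambda>0$, $F\ge g$ is coercive. For $\lambda=0$, we have $f(\theta)\ge\max_x\langle\theta,S(x)-C\rangle$, so it suffices to show that this maximum is positive for $\theta\ne0$. If it were not, every observation would maximize $\langle\theta,S(\cdot)\rangle$, and $U(\theta,x^{(l)})=0$ for all $l$. Averaging (6) over the observations would then give $0\le-c_0$. So $F$ is coercive, and its minimizer is unique by strict convexity.

*Boundedness of the iterates.* By Lemma 9, fix $k$ such that
$$
\bar\varphi_\theta:=\frac1k\sum_{l<k}P_\theta^l\varphi_\theta\le\frac{c_0}{2K_0}\qquad\text{whenever }\|\theta\|\ge k.
$$
The function $G_\theta=k^{-1}\sum_{l<k}\sum_{j<l}P_\theta^j\varphi_\theta$ is bounded and Lipschitz, and $\varphi_\theta-\bar\varphi_\theta=G_\theta-P_\theta G_\theta$. By Lemma 8, the series with terms
$$
\xi_{n+1}=K_0w_{n+1}\sum_{j=1}^{m_{n+1}}(\varphi_{\theta_n}-\bar\varphi_{\theta_n})(X_{n+1}^{(j)})
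$$
converges almost surely.

The increments of $(\theta_n)$ are bounded by a deterministic constant $K_1$. Suppose $\|\theta_n\|\ge R\ge\max(k,2K_1)$. By homogeneity, the Hessian of $W$ has norm at most $K/R$ on the segment $[\theta_n,\theta_{n+1}]$, and
$$
\Big|\frac{U(\theta_{n+1},x)}{\|\theta_{n+1}\|}-\varphi_{\theta_n}(x)\Big|\le\frac KR,
$$
with $K$ independent of $R$. Expand $W$ at $\theta_{n+1}$, insert (1), and apply (6) to each state of the batch. This yields
$$
W(\theta_{n+1})-W(\theta_n)\le\gamma_{n+1}\Big(-c_0+\frac KR+\frac{K_0}{m_{n+1}}\sum_j\varphi_{\theta_n}(X_{n+1}^{(j)})\Big)\le\gamma_{n+1}\Big(\frac KR-\frac{c_0}2\Big)+\xi_{n+1}.
$$
Fix $R$ so large that $K/R\le c_0/2$. Summing from the last exit of the ball of radius $R$, or from time $0$ if the ball has not been visited, we obtain
$$
\sup_nW(\theta_n)\le W(\theta_0)+\sup_{\|\theta\|\le R+K_1}W(\theta)+2\sup_n\Big|\sum_{l=1}^n\xi_l\Big|<\infty\qquad\text{a.s.}
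$$

*Convergence.* For each integer $R\ge\max(\|\theta_0\|,\|\theta_\star\|)$, run the algorithm with $g$ restricted to the box $\max_{ij}|\theta_{ij}|\le R$, using the same random numbers as Algorithm 1. By Theorem A, all these sequences converge to $\theta_\star$ almost surely. The restricted proximal map is soft thresholding followed by clipping. So the $R$-th sequence coincides with $(\theta_n)$ on the event $\{\sup_n\|\theta_n\|\le R\}$. The union of these events has probability one. $\blacksquare$

### 4.4 Proof of Theorem 4

We first construct a connected set of non-global local modes whose correlations lie in the interior of the set of possible correlations. We then duplicate each node, which brings $\rho$ close to one.

**Lemma 11.** *There are a set $T_0\subset\{\pm1\}^{103}$ and an integer-valued function*
$$
V(s)=\mathrm{const}+\sum_{0\le i<j\le102}a_{ij}s_is_j
$$
*with rational coefficients that have the following properties.*

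1. *$T_0$ is connected by single flips. On $T_0$ we have $V=0$ and $s_0=1$.*
2. *A single flip that leaves $T_0$ leads to $V\le-1$.*
3. *Every single flip of $(1,\dots,1)$ decreases $V$.*
4. *The mean of $(s_is_j)_{i<j}$ under the uniform law on $T_0$ is an interior point of $\mathcal C=\operatorname{conv}\{(s_is_j)_{i<j}:s\in\{\pm1\}^{103}\}$.*

*Proof.* Use the $102$ binary variables $(1+s_0s_j)/2$, $j\ge1$. The affine functions of $(s_is_j)_{i<j}$ are exactly the multilinear polynomials of degree at most two in these variables. Name the variables $y_1,\dots,y_9$ and $z_a$, where $a$ is either an element $i$ or one of the $84$ three-element subsets $I$ of $\{1,\dots,9\}$. With $k=\sum_iy_i$, set
$$
\ell_i(y)=k-y_i-3,\qquad\ell_I(y)=2\Big(\sum_{i\in I}y_i-2\Big),\qquad V=\sum_az_a\ell_a(y)-9\binom k2+16k-23 .
$$
The variables $z_I$ are the usual device for reducing cubic terms to quadratic ones (Kolmogorov and Zabih, 2004).

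Call $z$ optimal for $y$ if it maximizes $V(y,\cdot)$. We have $\sum_i\ell_i^+=(8k-27)^+$ and $\sum_I\ell_I^+=2\binom k3$, which gives the following values.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\max_zV$ | −23 | −7 | 0 | 0 | 0 | 0 | −1 | −1 | 2 | 10 |

Let $T_0$ consist of the states with $s_0=1$, $2\le k\le5$ and $z$ optimal.

*Property 1.* For fixed $y$, the optimal $z$ form a subcube. If $y$ and $y'$ differ in one coordinate, then $\ell_a(y)\ell_a(y')\ge0$ for every $a$, so some $z$ is optimal for both. The set $\{y:2\le k\le5\}$ is connected, and hence so is $T_0$.

*Property 2.* For flips of a variable $y_i$ or $z_a$, this follows from the table. Flipping $s_0$ complements all the binary variables. If $k\in\{2,3\}$, the new level is $7$ or $6$, so $V\le-1$. If $k\in\{4,5\}$, choose $i$ with $k-y_i=4$, so that $\ell_i=1$ and $z_i=1$. After complementation the level is $5$ or $4$, $\ell_i$ is still $1$, and $z_i=0$. Again $V\le-1$.

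*Property 3.* At $k=9$ all the $\ell_a$ are positive. So $V$ attains its maximum only when all the binary variables equal $1$.

*Property 4.* Suppose it fails. Then some non-zero multilinear polynomial $P\ge0$ of degree at most two vanishes on $T_0$. By averaging, we may assume that $P$ is invariant under permutations of $\{1,\dots,9\}$.

For $a\ne a'$, there is a $y$ with $2\le k\le5$ and $\ell_a(y)=\ell_{a'}(y)=0$:

- for $(i,j)$, place three ones outside $\{i,j\}$;
- for $(i,I)$, place two ones in $I\setminus\{i\}$ and one outside $I\cup\{i\}$;
- for $(I,J)$, take the indicator of $I\cup J$ with one point of $I\setminus J$ and one point of $J\setminus I$ removed.

At such a $y$, both $z_a$ and $z_{a'}$ can be changed freely within $T_0$. So $P$ has no term $z_az_{a'}$.

The coefficient of $z_a$ is therefore an affine function of $y$, and it vanishes on $\{y:\ell_a=0,\ 2\le k\le5\}$. This set affinely spans the hyperplane $\{\ell_a=0\}$. Indeed, for $a=i$ it contains every binary point of the hyperplane. For $a=I$ it contains every $y$ with two ones in $I$ and at most one outside. By symmetry, it follows that
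$$
P=\alpha\sum_iz_i\ell_i+\beta\sum_Iz_I\ell_I+P_0(k),\qquad\deg P_0\le2 .
$$
Vanishing on $T_0$ means that $\alpha(8k-27)^++2\beta\binom k3+P_0(k)=0$ for $k=2,3,4,5$. The third difference of this expression is $-2\alpha+2\beta$, so $\alpha=\beta$. Then $P-\alpha V$ is a quadratic in $k$ with four roots, and $P=\alpha V$. Since $V$ takes both signs, $\alpha=0$. This contradicts $P\ne0$. $\blacksquare$

*Duplication.* Take $p=206$ nodes, grouped in pairs $(i,i')$, $0\le i\le102$. Identify the colours $1,2$ with the spins $\pm1$. A configuration $x$ that uses only these two colours determines the subcube $\mathsf Q(x)=\prod_i\{s_i,s_{i'}\}$ of $\{\pm1\}^{103}$. Call the pair $i$ broken if $s_i\ne s_{i'}$. Let
$$
T=\{x:\mathsf Q(x)\subset T_0\},\qquad\tilde V(x)=\frac1{|\mathsf Q(x)|}\sum_{s\in\mathsf Q(x)}V(s)+\frac14\mathbf 1\{s_0\ne s_{0'}\}.
$$
The average over $\mathsf Q(x)$ is obtained by substituting $(s_i+s_{i'})/2$ for $s_i$ in $V$. Hence $\tilde V(x)=\langle v,S(x)\rangle+\mathrm{const}$ for a rational $v\in\mathcal S$. This $v$ is invariant under swaps within pairs, with $v_{00'}=-1/4$ and $v_{ii'}=0$ for $i\ge1$.

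By Lemma 11(1), $T$ is connected by single flips and $\langle v,S\rangle$ is constant on $T$. We claim that
$$
\text{every recolouring of one node that leaves }T\text{ strictly decreases }\langle v,S\rangle.\tag{7}
$$
A flip in a broken pair shrinks $\mathsf Q(x)$ and stays in $T$. A flip in an unbroken pair doubles $\mathsf Q(x)$. If it leaves $T$, the average of $V$ becomes negative by Lemma 11(2). For the pair $0$ that average is at most $-1/2$, so $\tilde V\le-1/4$.

It remains to consider a move of a node $a$ to a third colour. Let $v_=$ and $v_{\ne}$ be the sums of $v_{ab}$ over the nodes $b$ that have the same colour as $a$ and the opposite colour, respectively. We have just shown that $v_=-v_{\ne}\ge0$. The sum $v_=+v_{\ne}$ is the loss from flipping $a$ in the monochrome configuration, which is at least $1/2-1/4$ by Lemma 11(3). The move changes $\langle v,S\rangle$ by $-v_=<0$. This proves (7).

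*The data.* Let $\mu_0$ be uniform on the states of $T$ with no broken pair, and let $\mu_1$ be uniform on $T$. For a small rational $\sigma>0$, put
$$
\mu=(1-\sigma)\mu_0+\sigma\mu_1,\qquad C=\mu(S)+\sigma v .
$$
Let $J_\pm=\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix}$. By swap invariance,
$$
C=Y'\otimes J_++\tfrac12\operatorname{diag}(b)\otimes J_-,\qquad Y'=\tfrac12Y+\big(\tfrac12-\tfrac1M\big)\mathbf 1\mathbf 1^\top,
$$
for a vector $b$ and a symmetric matrix $Y$ with $Y_{ii}=1-b_i$. For the mean of $S$ under any swap-invariant two-colour law, the same representation holds with $Y_{ij}=\mathbb E[s_is_j]$ for $i\neq j$ and $b_i=\mathbb P(\text{pair }i\text{ is broken})$.

Here $b_0=\sigma/4$. For $i\ge1$, Lemma 11(4) shows that $s_i$ is not constant on $T_0$. By connectedness, some state of $T$ has the pair $i$ broken, so $b_i>0$. As $\sigma\to0$, we have $b\to0$, and $Y$ tends to the mean of $ss^\top$ over $T_0$. That matrix is positive definite by Lemma 11(4). Now
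$$
C^{-1}=\tfrac14Y'^{-1}\otimes J_++\tfrac12\operatorname{diag}(1/b)\otimes J_- .
$$
Each row has diagonal entry $1/(2b_i)+O(1)$, one entry $-1/(2b_i)+O(1)$, and all other entries $O(1)$. Hence $\rho(C)\to1$.

We next check that $C$ comes from a data set and that $F$ has a minimizer. Fix $0<\eta<2\min_ib_i$, and form a law in three parts:

- mass $\eta$ spread uniformly over all two-colour states;
- for each $i$, mass $b_i-\eta/2$ on a swap-invariant law under which only the pair $i$ is broken;
- the remaining mass on states with no broken pair.

For small $\sigma$, Lemma 11(4) lets us choose the last part so that the overall correlations are $(Y_{ij})_{i<j}$. Thus $C$ is the mean of $S$ under a law that charges every two-colour state. In the $d$ off-diagonal coordinates, it is therefore an interior point of $\operatorname{conv}S(\mathsf X)$, and $f$ is coercive. Being rational, $C$ is a rational convex combination of the $S(x)$, that is, the matrix of a finite sample. Fixing $\sigma$ small enough proves the first assertion.

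*Divergence.* Let $\mathcal E\subset\mathcal S$ be the span of the differences $S(x)-S(x')$ with $x,x'\in T$. Then $v\perp\mathcal E$. Since $\mu$ charges all of $T$, the function
$$
f_T(\vartheta)=\log\sum_{x\in T}e^{\langle\vartheta,S(x)-\mu(S)\rangle}
$$
has a unique minimizer $\vartheta_\star$ on $\mathcal E$.

Consider the restricted algorithm, in which each node update is conditioned to stay in $T$. Its kernel is irreducible, aperiodic and smooth in $\theta$. It leaves $\pi_\theta(\cdot\mid T)$ invariant and is unchanged when a multiple of $v$ is added to $\theta$. If it is started at time $n_0$ from $\vartheta_{n_0}+av$ with $\vartheta_{n_0}\in\mathcal E$, its iterates are
$$
\theta_n=\vartheta_n+(a+t_n-t_{n_0})v,\qquad\vartheta_{n+1}=\vartheta_n+\gamma_{n+1}\big(\mu(S)-\bar S_{n+1}\big).\tag{8}
$$
The law of $(\vartheta_n)$ does not depend on $a$.

Let $\mathcal B$ be the closed unit ball of $\mathcal E$ around $\vartheta_\star$. Apply Theorem A to $f_T$ and the indicator of $\mathcal B$. The projected version of $(\vartheta_n)$ converges to $\vartheta_\star$, so its projection is eventually inactive. At any given time that process has finitely many possible values. Hence there are $n_0$, $\vartheta\in\mathcal B$ and $x\in T$ such that the unprojected sequence, started from $(\vartheta,x)$ at time $n_0$, stays in $\mathcal B$ forever with some probability $q>0$.

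Start Algorithm 1 and the restricted algorithm from $(\vartheta+av,x)$ at time $n_0$, with $a\ge0$. Couple them until the first node update that leaves $T$. By (7) and (8), there is $c>0$ such that, while $\vartheta_n\in\mathcal B$, each update in iteration $n+1$ leaves $T$ with conditional probability at most $Ke^{-c(a+t_n-t_{n_0})}$. The probability that the coupling fails before $(\vartheta_n)$ exits $\mathcal B$ is thus at most
$$
Ke^{-ca}\sum_{n\ge n_0}m_{n+1}e^{-c(t_n-t_{n_0})}.
$$
By (4), this is below $q/2$ for $a$ large. With probability at least $q/2$, Algorithm 1 then follows (8) forever, and $\|\theta_n\|\to\infty$.

Finally, take $X_0=x$ and $\theta_0=\vartheta+av-t_{n_0}(C-S(x))$. With positive probability the chain stays at $x$ during the first $n_0$ iterations, which produces the required state at time $n_0$. $\blacksquare$

### 4.5 Proof of Theorem 5

Convexity of $Q$, (1) and Lemma 1 give
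$$
Q(\theta_k)-Q(\theta_{k-1})\le\langle\nabla Q(\theta_k),\theta_k-\theta_{k-1}\rangle\le\gamma\big(U(\theta_k,X_k)-2(1-\kappa)\delta\lambda\|\theta_k\|_1\big).\tag{9}
$$
Under the full conditional of node $i$, the mean of $h_i$ plus the entropy equals $\log\sum_ce^{h_i(c)}\ge H_i$. That mean is therefore at least $H_i-\log M$. Write $S_k=S(X_k)$. Averaging over $i$ gives
$$
U(\theta_k,X_k)\le p\log M+p\,\mathbb E\big[\langle\theta_k,S_{k+1}-S_k\rangle\mid\theta_k,X_k\big].
$$
The entries of $S(x)-S(x')$ lie in $[-1,1]$, and $\|\theta_k-\theta_{k-1}\|_1\le2\gamma d\le\gamma p^2$. Summation by parts yields
$$
\sum_{k=1}^n\langle\theta_k,S_{k+1}-S_k\rangle=\langle\theta_0,S_{n+1}-S_1\rangle+\sum_{k=1}^n\langle\theta_k-\theta_{k-1},S_{n+1}-S_k\rangle\le\|\theta_0\|_1+n\gamma p^2 .
$$
Sum (9) over $k$, take expectations, and use $0\le Q(\theta)\le2\|\theta\|^2$. $\blacksquare$

### 4.6 Proofs of the results of Section 3

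**Proof of Proposition 6.** By colour symmetry, $\Sigma=(1-1/M)(I+R)$, where $R_{ii}=0$ and, for $i\ne j$,
$$
R_{ij}=\pi_{\theta^\circ}(x_i=1\mid x_j=1)-\pi_{\theta^\circ}(x_i=1\mid x_j=2).
$$
The index $\rho$ is scale invariant, so we may work with $A=(I+R)^{-1}$.

*Case 1.* Let $D_{ij}$ be the largest change in total variation of the full conditional at $i$ when the colour of $j$ is modified. A change from $c$ to $c'$ tilts that conditional by $\psi=\theta^\circ_{ij}(\mathbf 1_{c'}-\mathbf 1_c)$. Along the tilts by $t\psi$, $0\le t\le1$, the log-probabilities of any two colours differ by at most $1/2$. So each colour has probability at most $q_0=\sqrt e/(\sqrt e+M-1)$.

The speed of this path in total variation is
$$
\tfrac12\mathbb E|\psi-\mathbb E\psi|\le\max(\mathbb E\psi^+,\mathbb E\psi^-)\le q_0|\theta^\circ_{ij}|.
$$
Hence $\max_i\sum_jD_{ij}\le\alpha:=q_0/2$.

When $\alpha<1$, Dobrushin's comparison theorem (Georgii, 2011, Theorem 8.20) bounds the total variation distance between the laws of $x_i$ given two values of $x_j$ by $\sum_{n\ge1}(D^n)_{ij}$. Therefore $\max_i\sum_j|R_{ij}|\le r:=\alpha/(1-\alpha)<1$.

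For $k\ne i$, the identity $A(I+R)=I$ reads $A_{ik}=-A_{ii}R_{ik}-\sum_{j\ne i}A_{ij}R_{jk}$. Summing absolute values over $k\neq i$ gives $\sum_{k\ne i}|A_{ik}|\le A_{ii}\,r/(1-r)$. Thus
$$
\rho(\Sigma)\le\frac{(M-1)\alpha}{1-2\alpha}=\frac{\sqrt e}2 .
$$

*Case 2.* On a forest, $R_{ij}$ is the product of the $\tau$'s along the path from $i$ to $j$, and is zero if there is no such path. Direct multiplication shows that
$$
A_{ii}=1+\sum_j\frac{\tau_{ij}^2}{1-\tau_{ij}^2},\qquad A_{ij}=-\frac{\tau_{ij}}{1-\tau_{ij}^2}\quad(i\ne j).
$$
If $M=2$, or if all $\tau_{ij}\ge0$, this gives $\delta_i=1-\sum_j|\tau_{ij}|/(1+|\tau_{ij}|)>0$.

*Case 3.* Since $\pi_{\theta^\circ}$ has full support, $\Sigma_{ii}>\Sigma_{ij}$ for $j\ne i$. Together with the hypothesis, this says that $\Sigma$ is strictly ultrametric. By the theorem of Martínez, Michon and San Martín (1994), the inverse of such a matrix has non-positive off-diagonal entries and is strictly diagonally dominant. Hence $\rho(\Sigma)<1$. $\blacksquare$

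**Proof of Theorem 7.** As in the analysis of Cai, Liu and Luo (2011), we test the empirical matrix against the population inverse. Take $A=\Sigma^{-1}$, without normalizing it. Then $\delta_i\ge(1-\rho(\Sigma))A_{ii}>0$.

For $i\ne j$, the variables $(AS(x^{(l)}))_{ij}$ are i.i.d., centred, and bounded in absolute value by $\sum_k|A_{ik}|\le2A_{ii}$. Put $\eta=\sqrt{6\log p/N}$. Hoeffding's inequality gives
$$
\mathbb P\big(|(AC)_{ij}|>2\eta A_{ii}\big)\le2p^{-3}.
$$
So with probability at least $1-2/p$, for all $i\ne j$,
$$
|(AC+CA)_{ij}|\le2\eta(A_{ii}+A_{jj})\le\frac{2\sqrt6}5\,\lambda(\delta_i+\delta_j).
$$
Thus H3 holds with $\kappa=2\sqrt6/5<1$, and Theorem 2 applies. $\blacksquare$
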